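# A short proof of the optimality conditions for subsampling designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal subsampling design minimises a function of the covariance matrix of an inverse-probability-weighted estimator. Imberg, Axelson-Fisk and Jonasson (2023) gave optimality conditions for differentiable, monotone criteria under Poisson and multinomial sampling. Their proof uses three lemmas of matrix calculus, Lagrange multipliers for sampling with replacement, and the Karush–Kuhn–Tucker conditions for sampling without replacement. We prove the theorem in full by completing one square. The argument treats the three designs together, uses no theorem of constrained optimisation, and never calculates the gradient with respect to the sampling scheme. For criteria that are convex in the covariance matrix, it also gives uniqueness and needs no differentiability. Finally, we shorten the accompanying proof that the D-optimality criterion is convex under sampling with replacement, and show that the corresponding claim without replacement is false.

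## 1 Introduction

Let a parameter $\theta_0\in\mathbb R^p$ be the unique minimiser of a twice differentiable empirical risk
$$
\ell_0(\theta)=\sum_{i\in\mathcal D}\ell_i(\theta),\qquad \mathcal D=\{1,\dots,N\}.
$$
When the full sum is too costly to evaluate, one may draw a random subsample, in which element $i$ occurs $S_i$ times, and use
$$
\hat\theta_\mu=\operatorname*{arg\,min}_\theta\sum_{i\in\mathcal D}\frac{S_i}{\mu_i}\,\ell_i(\theta),\qquad \mu_i=\mathrm E[S_i].
$$
The design problem is to choose the sampling scheme $\mu=(\mu_1,\dots,\mu_N)$, at a given expected sample size, so that a criterion $\Phi$ of the approximate covariance matrix of $\hat\theta_\mu$ is as small as possible. The main theorem of Imberg et al. (2023), their Proposition 1, says that a square-root rule identifies stationary points of this problem, and global minimisers when the problem is convex.

Special cases go back to the allocation of stratified samples (Neyman, 1934). For a linear criterion and sampling with replacement, the Cauchy–Schwarz inequality suffices (Wang et al., 2018). In that setting the loss from a non-optimal allocation is a chi-square distance (Cochran, 1977, Section 5A.1; see also Wang and Xi, 2026). Upper bounds on the allocation lead to a truncated rule (Wang et al., 2022). It is commonly derived from the Karush–Kuhn–Tucker (KKT) conditions (Wesołowski et al., 2022; Dong et al., 2026), while Kadane (2005) approaches allocation through a version of the Neyman–Pearson lemma.

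For non-linear criteria, linearisation at a candidate optimum is the idea behind the equivalence theory of Kiefer (1974). The closest recent work is that of Beh and Morio (2026) on importance sampling, the continuous counterpart of multinomial sampling. For convex criteria, they show that a density is optimal when its weight matrix is a gradient of the criterion at the density's own covariance matrix. The theorem of Imberg et al. allows both upper bounds and criteria that are not convex in the matrix. At that level of generality, theirs is the only earlier proof we know.

We show that Cochran's identity survives the upper bounds as an inequality, by a sign comparison of Neyman–Pearson type. This inequality and the definition of a derivative prove the whole theorem. The ingredients are classical, and our contribution is the shorter route through them.

Section 2 fixes the notation, and Section 3 states the results. Two examples in Section 4 mark the limits of the conclusions, and Section 5 compares the old and new arguments. All proofs of the results in Section 3 are in Appendix A, where the main theorem occupies A.1 and A.2.

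## 2 Preliminaries

### 2.1 Sampling designs

Three families of designs with expected size $n$ are considered:

i) Poisson sampling with replacement (PO-WR), where the $S_i$ are independent Poisson variables.

ii) Poisson sampling without replacement (PO-WOR), where the $S_i$ are independent Bernoulli variables.

iii) Multinomial sampling (MULTI), with $n$ independent draws from the distribution $\mu/n$.

The feasible set $\mathcal M_n$ consists of all $\mu$ with $\mu_i>0$ and $\sum_i\mu_i=n$. For PO-WOR we also require $\mu_i\le1$. Given a candidate $\mu^*\in\mathcal M_n$, we write $\mathcal E$ for the set of elements at their upper bound:
$$
\mathcal E=\{i:\mu_i^*=1\}\ \text{ for PO-WOR},\qquad \mathcal E=\varnothing\ \text{ for PO-WR and MULTI}.
$$
Sums without a stated range run over $\mathcal D$.

### 2.2 The approximate covariance matrix

Suppose that the Hessian $H$ of $\ell_0$ at $\theta_0$ is invertible, and put $a_i=H^{-1}\nabla\ell_i(\theta_0)$. The design problem is posed in terms of the matrix
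$$
\Gamma(\mu)=\sum_i\Big(\frac1{\mu_i}-\kappa\Big)a_ia_i^{\mathsf T},\tag{1}
$$
where $\kappa=1$ for PO-WOR and $\kappa=0$ otherwise. This is the first-order covariance matrix of $\hat\theta_\mu$ (Binder, 1983; Imberg et al., 2023, Section 2.2). For our purposes (1) is a definition, and no asymptotic theory is needed. We abbreviate $\Gamma^*=\Gamma(\mu^*)$.

### 2.3 Criteria and stationary points

A criterion is a real function $\Phi$ on the positive semi-definite $p\times p$ matrices. It is *monotone* if $\Phi(U)\ge\Phi(W)$ whenever $U-W$ is positive semi-definite. Examples are $\operatorname{tr}(ULL^{\mathsf T})$ for L-optimality and the largest eigenvalue for E-optimality. D-optimality uses $\log\det U$, restricted to positive definite matrices. The objective function is
$$
F(\mu)=\Phi(\Gamma(\mu)).
$$
A symmetric matrix $\phi$ is the *derivative* of $\Phi$ at $\Gamma^*$ if
$$
\Phi(U)-\Phi(\Gamma^*)=\operatorname{tr}\big(\phi\,(U-\Gamma^*)\big)+o(\|U-\Gamma^*\|)\tag{2}
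$$
as $U\to\Gamma^*$ in the domain of $\Phi$.

**Definition 1 (Stationary point).** A scheme $\mu^*\in\mathcal M_n$ is *stationary* if
$$
\liminf_{t\downarrow0}\frac{F(\mu^*+t(\mu-\mu^*))-F(\mu^*)}{t}\ge0\quad\text{for every }\mu\in\mathcal M_n .
$$

For differentiable $F$, this is equivalent to the definition by multipliers used by Imberg et al. (2023). Appendix A.6 checks that our formulation covers theirs.

## 3 Optimal sampling schemes

We first state the inequality on which everything rests. The optimality conditions follow in Section 3.2, and their use for particular criteria in Section 3.3.

### 3.1 A chi-square bound

**Lemma 1 (Chi-square bound).** *Let $\mu^*\in\mathcal M_n$. Suppose that the numbers $c_1,\dots,c_N$ and $\alpha\ge0$ satisfy*
$$
c_i\ge\alpha(\mu_i^*)^2\ \text{ for all } i,\quad\text{with equality for } i\notin\mathcal E.\tag{3}
$$
*Then, for every $\mu\in\mathcal M_n$,*
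$$
\sum_ic_i\Big(\frac1{\mu_i}-\frac1{\mu_i^*}\Big)\ \ge\ \alpha\sum_i\frac{(\mu_i-\mu_i^*)^2}{\mu_i}\ \ge\ 0.\tag{4}
$$

When $\mathcal E$ is empty, the first inequality is an equality, and this is Cochran's identity.

### 3.2 Optimality conditions

**Proposition 1 ($\Phi$-optimality conditions; Imberg et al., 2023).** *Let $\mu^*\in\mathcal M_n$, and let $\Phi$ be a monotone criterion with derivative $\phi$ at $\Gamma^*$. Then $\phi=LL^{\mathsf T}$ for some real matrix $L$. Put*
$$
c_i=\|L^{\mathsf T}a_i\|_2^2 .
$$
*The scheme $\mu^*$ is stationary in each of the following cases.*

*a) The design is PO-WR or MULTI, and*
$$
\mu_i^*=n\,\frac{\sqrt{c_i}}{\sum_j\sqrt{c_j}}\quad\text{for all } i.\tag{5}
$$

*b) The design is PO-WOR, and*
$$
\mu_i^*=(n-|\mathcal E|)\frac{\sqrt{c_i}}{\sum_{j\notin\mathcal E}\sqrt{c_j}}\quad\text{for } i\notin\mathcal E,\tag{6a}
$$
$$
\sqrt{c_i}\ge\sqrt{c_j}/\mu_j^*\quad\text{for } i\in\mathcal E,\ j\notin\mathcal E.\tag{6b}
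$$

*In either case, if $F$ is convex on $\mathcal M_n$, then $\mu^*$ minimises $F$ over $\mathcal M_n$.*

The reason is that both sets of conditions amount to (3), while the left-hand side of (4) is exactly the linear term in (2).

The original statement asserts only sufficiency, but its proof also yields necessity. We record this as well.

**Proposition 2 (Necessity).** *Let $\Phi$, $\mu^*$ and $c_i$ be as in the first paragraph of Proposition 1, and suppose that $c_j>0$ for some $j\notin\mathcal E$. If $\mu^*$ is stationary, then it satisfies (5) or (6a)–(6b), according to the design.*

The assumption on $c_j$ only says that the denominator in (5) or (6a) is non-zero.

### 3.3 Global optimality

The bound (4) holds on all of $\mathcal M_n$. Global optimality is therefore immediate when $\Phi$ lies above its linearisation, and the convexity of $F$ need not be checked.

**Corollary 1 (Criteria with a subgradient).** *Let $\mu^*\in\mathcal M_n$ with $\mathcal E\ne\mathcal D$, and suppose that*
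$$
\Phi(U)-\Phi(\Gamma^*)\ge\operatorname{tr}\big(LL^{\mathsf T}(U-\Gamma^*)\big)\quad\text{for all positive semi-definite } U.\tag{7}
$$
*If (5) or (6a)–(6b), according to the design, holds with $c_i=\|L^{\mathsf T}a_i\|_2^2$, then*
$$
F(\mu)-F(\mu^*)\ge\Bigg(\frac{\sum_{j\notin\mathcal E}\sqrt{c_j}}{n-|\mathcal E|}\Bigg)^{2}\sum_i\frac{(\mu_i-\mu_i^*)^2}{\mu_i}\quad\text{for all }\mu\in\mathcal M_n.
$$
*In particular, $\mu^*$ is the unique minimiser.*

Condition (7) holds when $\Phi$ is convex and $LL^{\mathsf T}$ is its derivative. This includes L-optimality and its special cases, A- and c-optimality. It also holds for E-optimality, even at a repeated largest eigenvalue. There $LL^{\mathsf T}$ may be any convex combination of matrices $vv^{\mathsf T}$, with $v$ a unit eigenvector of $\Gamma^*$ for that eigenvalue.

The function $\log\det$ is concave, so D-optimality requires the last clause of Proposition 1 instead. The next result supplies the convexity needed there.

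**Proposition 3 (Convexity in the sampling scheme).**

*a) The L-optimality objective is convex on $\mathcal M_n$ for all three designs.*

*b) Suppose that $a_1,\dots,a_N$ span $\mathbb R^p$. For PO-WR and MULTI, $\log\det\Gamma(\mu)$ is convex on $\mathcal M_n$. For PO-WOR it is convex on the part of $\mathcal M_n$ where all $\mu_i\le1/2$.*

For b) we use the Cauchy–Binet argument of Barthe (1998, Section 2.2), who proved that $\log\det\sum_ie^{t_i}a_ia_i^{\mathsf T}$ is convex in $t$. Proposition 2 of Imberg et al. (2023) claims convexity on all of $\mathcal M_n$ for PO-WOR too, provided that $\Gamma$ is positive definite throughout $\mathcal M_n$. Section 4.1 disproves that claim. Their main theorem is unaffected, since it takes convexity as a hypothesis.

## 4 Examples

Both examples concern the mean of a finite population in the plane. With $\ell_i(\theta)=\frac12\|y_i-\theta\|_2^2$ and $\sum_iy_i=0$, we have $\theta_0=0$ and $a_i=-y_i/N$.

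### 4.1 D-optimality without replacement

**Model.** Take PO-WOR with $n=4$, $\Phi=\log\det$, and the eight points
$$
(\pm2,0),\quad(\pm1,0),\quad(0,\pm2),\quad(0,\pm1).
$$
The matrix $V(\mu)=64\,\Gamma(\mu)=\sum_i(\mu_i^{-1}-1)y_iy_i^{\mathsf T}$ is diagonal. A diagonal entry vanishes only if all four points on one axis have $\mu_i=1$, which would leave nothing for the other four. Hence $\Gamma$ is positive definite throughout $\mathcal M_4$.

**Results.** The scheme $\mu_i^*=\|y_i\|_2/3$ is feasible, with $\mathcal E=\varnothing$ and $V(\mu^*)=\operatorname{diag}(8,8)$. Here $\phi=(\Gamma^*)^{-1}=8I$ and $c_i=\|y_i\|_2^2/8$, so (6a)–(6b) hold.

Now let $\nu_i=\|y_i\|_2/2$ on the first axis and $\nu_i=\|y_i\|_2/6$ on the second. Define $\nu'$ by exchanging the axes. Both schemes are feasible, and
$$
\mu^*=\tfrac12(\nu+\nu'),\qquad \det V(\nu)=\det V(\nu')=2\cdot26=52<64=\det V(\mu^*).
$$
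Thus the objective is not convex, and a scheme satisfying the optimality conditions need not be D-optimal. The error in the original proof lies in the PO-WOR Hessian, where the terms that are quadratic in the projection matrix carry the wrong powers of $1-\mu_i$.

### 4.2 A convex problem with many minimisers

Imberg et al. call $\mu^*$ "the" global minimiser. This example shows that their hypotheses do not imply uniqueness, so the conclusion of Proposition 1 cannot be strengthened in that direction.

**Model.** Take PO-WR and three vectors $a_i$ that span $\mathbb R^2$ and sum to zero. Define the monotone criterion
$$
\Phi(U)=\min\Big\{\operatorname{tr}(BUB^{\mathsf T}) : B\in\mathbb R^{2\times2},\ \sum_i\|Ba_i\|_2=1\Big\}.
$$

**Results.** The numbers $s_i=\|Ba_i\|_2$ range over the side lengths of all triangles of perimeter one, including degenerate ones. These form the convex set $T=\{s:0\le s_i\le\frac12,\ \sum_is_i=1\}$. Consequently
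$$
F(\mu)=\min_{s\in T}\sum_i s_i^2/\mu_i ,
$$
which is convex because $s_i^2/\mu_i$ is jointly convex in $(s_i,\mu_i)$.

Near the uniform scheme $\mu^*$, the point $\mu/\sum_i\mu_i$ lies in $T$, so Cauchy–Schwarz gives $F(\mu)=1/\sum_i\mu_i$. The three matrices $a_ia_i^{\mathsf T}$ are a basis of the symmetric $2\times2$ matrices, and near $\Gamma^*$ we therefore have $\Phi(\sum_ix_ia_ia_i^{\mathsf T})=1/\sum_ix_i^{-1}$. Thus $\Phi$ is smooth there, all $c_i$ equal $1/9$, and (5) holds. Yet every feasible scheme close to $\mu^*$ attains the same value $1/n$.

## 5 Discussion

The original proof calculates the gradient of $F$ in three lemmas. It then solves a Lagrange system for two of the designs and a KKT system for the third. The fact that a $\Phi$-optimal scheme also minimises a linear criterion is deduced afterwards (Imberg et al., 2023, Proposition 3b).

We take these steps in the opposite order. Lemma 1 shows by algebra alone that a scheme satisfying the conditions minimises the linearised criterion, and stationarity is then the definition of the derivative. The gradient calculation, both multiplier systems and the division into cases disappear. The upper bounds enter only through the inequality $1/\mu_i\ge1$.

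Passing to global optimality also becomes shorter. For L-optimality nothing remains to be checked. For D-optimality with replacement, one determinant expansion replaces the Hessian, projection matrix, Hadamard product and diagonal dominance argument. For D-optimality without replacement, Section 4.1 shows that the conditions alone do not certify a global optimum, and we do not provide a general certificate for that case.

## A Proofs

### A.1 Proof of Lemma 1

For $i\in\mathcal E$ we have $\mu_i\le1=\mu_i^*$, so the factor $1/\mu_i-1/\mu_i^*$ is non-negative. By (3), replacing each $c_i$ with $\alpha(\mu_i^*)^2$ therefore cannot increase the sum:
$$
\sum_ic_i\Big(\frac1{\mu_i}-\frac1{\mu_i^*}\Big)\ \ge\ \alpha\sum_i\Big(\frac{(\mu_i^*)^2}{\mu_i}-\mu_i^*\Big)\ =\ \alpha\sum_i\frac{(\mu_i-\mu_i^*)^2}{\mu_i}.
$$
The equality is obtained by adding $\alpha\sum_i(\mu_i-\mu_i^*)=0$. ∎

### A.2 Proof of Proposition 1

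Take $U=\Gamma^*+s\,vv^{\mathsf T}$ in (2) and let $s\downarrow0$. Monotonicity gives $v^{\mathsf T}\phi v\ge0$ for every $v$. Hence $\phi=LL^{\mathsf T}$ for some real $L$, and $c_i=a_i^{\mathsf T}\phi a_i$.

Next take $U=\Gamma(\mu)$. By (1), $U-\Gamma^*=\sum_i(1/\mu_i-1/\mu_i^*)a_ia_i^{\mathsf T}=O(\|\mu-\mu^*\|)$, so (2) reads
$$
F(\mu)-F(\mu^*)=\sum_ic_i\Big(\frac1{\mu_i}-\frac1{\mu_i^*}\Big)+o(\|\mu-\mu^*\|).\tag{8}
$$

If $\mathcal E=\mathcal D$, then $\mathcal M_n=\{\mu^*\}$ and there is nothing more to prove. Otherwise put $\sqrt\alpha=\sum_{j\notin\mathcal E}\sqrt{c_j}\,/(n-|\mathcal E|)$. Condition (5) or (6a) gives $c_i=\alpha(\mu_i^*)^2$ outside $\mathcal E$, and (6b) then gives $c_i\ge\alpha=\alpha(\mu_i^*)^2$ on $\mathcal E$. By Lemma 1, the sum in (8) is non-negative on $\mathcal M_n$. Thus $\mu^*$ is stationary.

If $F$ is convex, then for $\mu\in\mathcal M_n$ and $0<t\le1$,
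$$
F(\mu)-F(\mu^*)\ge\frac{F(\mu^*+t(\mu-\mu^*))-F(\mu^*)}{t}.
$$
Letting $t\downarrow0$ gives $F(\mu)\ge F(\mu^*)$. ∎

### A.3 Proof of Proposition 2

Write $r_i=c_i/(\mu_i^*)^2$, and let $j\notin\mathcal E$ and $i\ne j$. Moving a small amount $\varepsilon>0$ from $\mu_i^*$ to $\mu_j^*$ preserves feasibility. By (8), it changes $F$ by $\varepsilon(r_i-r_j)+o(\varepsilon)$, so stationarity forces $r_i\ge r_j$.

For $i\in\mathcal E$ this is (6b). Outside $\mathcal E$, it shows that the $r_j$ have a common value, which is positive by assumption. Hence $\mu_j^*\propto\sqrt{c_j}$ there. Since $\sum_{j\notin\mathcal E}\mu_j^*=n-|\mathcal E|$, we obtain (5) or (6a). ∎

### A.4 Proof of Corollary 1

With $U=\Gamma(\mu)$, the right-hand side of (7) equals the left-hand side of (4). Apply Lemma 1 with $\alpha$ as in A.2. This $\alpha$ is positive because the denominator in (5) or (6a) is non-zero. ∎

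### A.5 Proof of Proposition 3

**Proof of a)** The objective equals $\sum_i\|L^{\mathsf T}a_i\|_2^2\,(1/\mu_i-\kappa)$, and every term is convex.

**Proof of b)** For a $p$-element set $J\subseteq\mathcal D$, let $A_J$ be the matrix with columns $a_i$, $i\in J$. The Cauchy–Binet formula gives
$$
\det\Gamma(\mu)=\sum_{|J|=p}(\det A_J)^2\prod_{i\in J}\Big(\frac1{\mu_i}-\kappa\Big),
$$
and at least one coefficient is positive. The function $1/u$ is log-convex for $u>0$. The function $1/u-1$ is log-convex for $0<u\le1/2$, since its logarithm has second derivative $u^{-2}-(1-u)^{-2}$. Products and positive multiples of log-convex functions are log-convex, and so are sums, by Hölder's inequality. ∎

### A.6 Agreement with the original formulation

**Feasibility.** The original statement lists $\mu_i^*\le1$ among the PO-WOR conditions, and (5) or (6a) forces $\sum_i\mu_i^*=n$. A positive vector satisfying the original conditions therefore lies in $\mathcal M_n$, as we assume.

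**Differentiability.** Imberg et al. assume that $F$ is differentiable near $\mu^*$, and they define $L$ by factorising the matrix derivative $\phi$. We have read that derivative in the usual sense (2). The proof also holds under their assumption on $F$ if (2) is only required along rays from $\Gamma^*$. The factorisation of $\phi$ uses only rays. Moreover, lowering a single $\mu_i$ moves $\Gamma$ along the ray $\Gamma^*+s\,a_ia_i^{\mathsf T}$. The differentiable functions $F$ and $\sum_ic_i/\mu_i$ then have the same partial derivatives at $\mu^*$, which is (8).

**Stationarity.** Their definition requires $-\partial_iF(\mu^*)=\lambda+\beta_i$ for some $\lambda$, with $\beta_i\ge0$ for all $i$ and $\beta_i=0$ outside $\mathcal E$. Under Definition 1, the transfer used in A.3 gives $\partial_jF(\mu^*)\ge\partial_iF(\mu^*)$ for all $j\notin\mathcal E$ and all $i$. Their requirement then holds with $\lambda=-\max_i\partial_iF(\mu^*)$. Conversely, their requirement gives
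$$
\nabla F(\mu^*)^{\mathsf T}(\mu-\mu^*)=\sum_{i\in\mathcal E}\beta_i(1-\mu_i)\ge0\quad\text{for all }\mu\in\mathcal M_n,
$$
which is Definition 1.
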